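# A Sharp Condition on the Prior for the Consistency of Maximum a Posteriori Estimation in Longitudinal Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Chevallier, Debavelaere and Allassonnière stated a consistency theorem for the maximum a posteriori estimator in their piecewise-geodesic mixed-effects model. It requires enough visits per subject and a prescribed behaviour of the trajectories at infinity. We replace these requirements by a single condition on the prior. Let $m$ be the exponent of the inverse Wishart prior on the $p\times p$ covariance of the random effects. Almost sure consistency holds for every measurable trajectory map, and every data distribution with finite entropy and finite divergence from the model, if and only if $m\ge p-1$. The limit set must be allowed to contain degenerate parameters, and we show that the original statement fails without them. We also treat a population variable shared by all subjects and give rates of convergence. The results cover the shape model, whose consistency rested on an unproved geometric hypothesis.

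**Keywords** Bayesian estimation · Longitudinal data · Nonlinear mixed-effects model · Misspecification · Inverse Wishart prior · Strong consistency

## 1 Introduction

In a longitudinal study, each subject is measured a few times and the aim is to learn how the population evolves. For scores or anatomical shapes, Schiratti et al. [16] and Bône et al. [3] describe each individual path as a random deformation of a geodesic. Chevallier, Debavelaere and Allassonnière [4] allow the reference path to be piecewise geodesic, so as to follow tumours that respond to a treatment and then escape it. Such models are only approximations, so their estimators have to be studied for data that do not come from the model.

The main theorem of [4], Theorem 2 there, addresses this question for the maximum a posteriori (MAP) estimator, following the approach of Allassonnière, Amit and Trouvé [1]. It states that the expected log-likelihood has a non-empty set of maximizers $\Theta_*^\omega$ and that the estimator approaches this set in probability. Its hypotheses are:

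- (H1) there are more observations than latent variables;
- (H2) the visit times are independent and identically distributed;
- (H3) the data have a continuous density with polynomial decay;
- (H4) the trajectories grow at least linearly in each "regular" latent variable;
- (H5) they have a limit as any other latent variable tends to infinity.

For the shape model, the verification of this last dichotomy is left open in [4].

Other consistency results for hierarchical models, such as those of Nie [13], Ekvall and Jones [7] and Mantoux et al. [11], concern correctly specified models and rely on regularity conditions or on a particular structure. The recent work of Rohleff and Schropp [15] concerns the convergence of algorithms on a fixed sample.

A second line of work controls likelihood ratios by integrating them against a prior. It goes back to Schwartz [17], and was developed under misspecification by Kleijn and van der Vaart [10] and Ramamoorthi et al. [14]. Barron and Cover [2] and Zhang [18] treat penalized estimators on countable families whose weights, or a power of them, are summable. Summability alone does not give consistency under misspecification, as Grünwald and Langford [8] showed. Moreover, a MAP estimator maximizes a prior *density* over a non-compact continuum, so these results do not apply to it directly.

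We prove the following, where $m$ is the exponent of the inverse Wishart prior and $p$ is the dimension of the random effects.

1. If $m\ge p-1$, the MAP estimator converges almost surely to a non-empty compact set of possibly degenerate parameters, each of which fits at least as well as every parameter of the model (Theorem 2). The trajectory map need only be measurable. Hypotheses (H1), (H4) and (H5) are removed, and (H3) is reduced to a finite entropy condition.
2. For finitely many visit schedules and data with a second moment, this set consists exactly of the limits of maximizing sequences of the expected log-likelihood, again for any measurable trajectory map. We also bound the excess risk under misspecification (Theorem 3).
3. If $m<p-1$, consistency fails for a smooth, correctly specified model satisfying (H1)–(H5) (Theorem 4).

The integration of likelihood ratios and the use of their fractional powers come from the works cited above. Completing a model by defective laws is an idea of Kiefer and Wolfowitz [9]. To our knowledge, the threshold $p-1$ and the identification of the limit set for arbitrary trajectory maps are new.

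Section 2 describes the model and Section 3 states the results. Section 4 applies them to the two chemotherapy models of [4]. The longer proofs are in Appendices A to C.

## 2 Generic Mixed-Effects Model for Longitudinal Data

### 2.1 Trajectories and Observations

A subject is seen at times $t\in\mathbb R^k$, with $1\le k\le k_{\max}$, and each visit gives a point of $\mathbb R^d$. We stack these points into $y\in\mathbb R^{N}$, where $N=N(t)=kd\le N_{\max}$. Let $\mathcal X$ be the space of pairs $x=(t,y)$. The model is
$$y=\gamma_t(u,z,w)+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_N).$$
Here $u\in\mathbb R^r$ is the population variable. Its law is $\mathcal N(\mu,D)$, with $D$ known and positive definite. The random effect $z\in\mathbb R^p$ has law $\mathcal N(0,\Sigma)$. The optional individual variable $w$ is standard Gaussian. In the notation of [4], $u=z_{\rm pop}$ and $\mu=\overline{z_{\rm pop}}$.

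We assume only that $(t,u,z,w)\mapsto\gamma_t(u,z,w)$ is Borel measurable. As in [4], we fix $\omega>0$ and let
$$\Theta^\omega=\{\theta=(\mu,\Sigma,\sigma):\ |\mu|\le\omega,\ \Sigma\succ0,\ \sigma>0\}.$$

The observations $x_i=(t_i,y_i)$ are independent, with common law
$$P(dt,dy)=\nu(dt)\,f_0(t,y)\,dy,$$
which need not belong to the model. We write $Qg=\int g\,dQ$, and $\phi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_N)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Two Likelihoods

In the definition of the model in [4], all subjects share one draw of $u$. In the proof of consistency, the likelihood is a product over subjects, which amounts to a fresh draw for each of them. These lead to different estimators, and we treat both.

For $\xi=(u,\Sigma,\sigma)$, define a latent law $\Lambda_\xi$ and a mixing law $\rho_\mu$ as follows.

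- **(S) Shared draw.** Under $\Lambda_\xi$, the population variable equals $u$ and $(z,w)\sim\mathcal N(0,\Sigma)\otimes\mathcal N(0,I)$. We set $\rho_\mu=\mathcal N(\mu,D)$.
- **(I) Independent draws.** We set $\Lambda_\xi=\mathcal N(u,D)\otimes\mathcal N(0,\Sigma)\otimes\mathcal N(0,I)$, and $\rho_\mu$ is the point mass at $\mu$.

Let $G_{\xi,t}$ be the image of $\Lambda_\xi$ under $\gamma_t$, and put
$$f_\xi(t,y)=(G_{\xi,t}*\phi_\sigma)(y),\qquad Q_\xi(dt,dy)=\nu(dt)f_\xi(t,y)\,dy.$$
In both cases the likelihood is
$$\ell_n(\theta)=\int\prod_{i=1}^nf_{(u,\Sigma,\sigma)}(x_i)\,\rho_\mu(du).$$

## 3 Parameters Estimation

We use the prior of [4]. It is flat in $\mu$ and proportional to $q_{\rm pr}=q_1(\Sigma)q_2(\sigma)$, where
$$q_1(\Sigma)=|\Sigma|^{-m/2}e^{-\frac m2\operatorname{tr}(V\Sigma^{-1})},\qquad q_2(\sigma)=\sigma^{-m_\sigma}e^{-m_\sigma v^2/(2\sigma^2)}.$$
The hyperparameters $m,m_\sigma,v>0$ and $V\succ0$ are fixed, and $m$ is the $m_\Sigma$ of [4]. The function $q_1$ is integrable exactly when $m>2p$, but improper priors are used in practice in [4].

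A *MAP estimator* is any maximizer $\hat\theta_n=(\hat\mu_n,\hat\Sigma_n,\hat\sigma_n)$ of $q_{\rm pr}\ell_n$ on $\Theta^\omega$. We attach to it the probability measure
$$\Pi_n(du)=\ell_n(\hat\theta_n)^{-1}\prod_{i=1}^nf_{(u,\hat\Sigma_n,\hat\sigma_n)}(x_i)\,\rho_{\hat\mu_n}(du),$$
which we view as a law for $\xi=(u,\hat\Sigma_n,\hat\sigma_n)$. In case (S), it is the fitted conditional law of the population variable. In case (I), it is the point mass at $\hat\theta_n$.

### 3.1 Existence of the Maximum a Posteriori Estimator

The existence argument of [4] needs no regularity of $\gamma$.

**Theorem 1 (Existence)** *A MAP estimator exists for every sample.*

*Proof* The joint density of the latent variables depends continuously on $(\mu,\Sigma)$ in $L^1$, and $\phi_\sigma$ depends continuously on $\sigma$ in the uniform norm. Hence $\ell_n$ is continuous. Moreover,
$$0<\ell_n(\theta)\le\prod_i(2\pi\sigma^2)^{-N(t_i)/2},\qquad q_1(\Sigma)\le\prod_j\lambda_j^{-m/2}e^{-c/\lambda_j},\tag{1}$$
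where the $\lambda_j$ are the eigenvalues of $\Sigma$. Thus $q_{\rm pr}\ell_n$ tends to zero as $\theta$ leaves the compact subsets of $\Theta^\omega$. □

### 3.2 Consistency of the Maximum a Posteriori Estimator

#### 3.2.1 The Completed Parameter Space

Let $K(\xi)=\mathrm{KL}(P\|Q_\xi)$. When $\log f_0$ is $P$-integrable, minimizing $K$ is the same as maximizing the expected log-likelihood $P\log f_\xi$.

In case (I), set $\Xi=\Theta^\omega$. In case (S), the likelihood is unchanged if $\gamma$ is modified on a null set of values of $u$, so such values must not determine the target. We put $K_0(u)=\inf_{\Sigma,\sigma}K(u,\Sigma,\sigma)$, which is Borel by Lemma 1 below, and set
$$\Xi=\{(u,\Sigma,\sigma):\ K_0(u)\ge\operatorname{ess\,inf}K_0,\ \Sigma\succ0,\ \sigma>0\}.$$
This removes a Lebesgue-null set of values of $u$, and removes nothing if $K_0$ is upper semicontinuous. In both cases, let $K^*=\inf_\Xi K$.

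Let $\overline{\mathcal X}$ be the one-point compactification of $\mathcal X$, and let $\mathcal M$ be the space of probability measures on $\overline{\mathcal X}$ with the weak topology. We identify $\xi$ with the point $(\xi,Q_\xi)$ of the compact metrizable space
$$[-\infty,\infty]^{r+p^2}\times[0,\infty]\times\mathcal M.$$
Let $\delta$ be a metric for this space and $\overline\Xi$ the closure of $\Xi$. Convergence in $\overline\Xi$ thus means convergence of both the parameters and the fitted law.

For $b=(u_b,\Sigma_b,\sigma_b,Q_b)\in\overline\Xi$, put $K(b)=\mathrm{KL}(P\|Q_b)$. Let $f_b$ be the density of the absolutely continuous part of $Q_b$ with respect to $\nu(dt)\,dy$. Our target is
$$\Xi_*=\{b\in\overline\Xi:\ K(b)\le K^*\}.$$
The points of $\Xi_*\cap\Xi$ are exactly the minimizers of $K$ on $\Xi$. In case (I), they form the set $\Theta_*^\omega$ of [4].

#### 3.2.2 The Consistency Theorem

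Our assumption on the data is:

**(A)** $P|\log f_0|<\infty$ and $K^*<\infty$.

We have $\log^-f_0\le\log^-f_\xi+f_\xi/f_0$ and $P(f_\xi/f_0)\le1$. So the first part of (A) holds as soon as $P\log^+f_0<\infty$ and $P\log f_\xi>-\infty$ for some $\xi$. In case (I), (A) therefore holds whenever $f_0$ is bounded, as under (H3), and the expected log-likelihood is not identically $-\infty$. If it is identically $-\infty$, the statement in [4] has no content.

**Theorem 2 (Consistency)** *Assume* (A) *and $m\ge p-1$. Then $\Xi_*$ is non-empty and compact. Almost surely, the following hold for every choice of MAP estimators.*

*(i) For every $\epsilon>0$,*
$$\limsup_{n\to\infty}\frac1n\log\int_{\{\delta(\xi,\Xi_*)\ge\epsilon\}}(1+|u|)\,d\Pi_n<0.$$

*(ii) In case* (I), *$\delta(\hat\theta_n,\Xi_*)\to0$.*

*(iii) In case* (S), *every limit point of $(\hat\Sigma_n,\hat\sigma_n)$ equals $(\Sigma_b,\sigma_b)$ for some $b\in\Xi_*$. If $U_*=\{u_b:b\in\Xi_*\}$ lies in the ball $\{|u|\le\omega\}$, the distance from $\hat\mu_n$ to the convex hull of $U_*$ tends to zero.*

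*(iv) Consider case* (I) *with $m>p-1$. If $\hat\theta_n\to b$ along a subsequence and $K(b)=K^*$, then $\log f_{\hat\theta_n}\to\log f_b$ in $P$-measure along that subsequence. If $P=Q_{\theta_0}$ for some $\theta_0\in\Theta^\omega$, the Hellinger distance from $Q_{\hat\theta_n}$ to $P$ is $O(\sqrt{\log n/n})$.*

The proof is in Appendix A. Both the completion of the parameter space and the distinction between (S) and (I) are necessary, even for linear models.

**Example 1** Take three scalar visits, $r=p=1$ and $\gamma=(u+z)\mathbf 1$, where $\mathbf 1=(1,1,1)^\top$. Let $P=\mathcal N(0,I_3+s\mathbf 1\mathbf 1^\top)$. Hypotheses (H1)–(H5) hold with both variables regular, since $|u+z|\ge\min(1,|z|)\,|u|-|z|$ and symmetrically. In case (I),
$$Q_\theta=\mathcal N\big(\mu\mathbf 1,\ \sigma^2I_3+(D+\Sigma)\mathbf 1\mathbf 1^\top\big).$$

If $s=D$, then $K^*=0$ is approached as $\Sigma\to0$ but is not attained. So $\Theta_*^\omega$ is empty, contrary to [4, Theorem 2]. The step that fails is Lemma 4 there: the likelihood need not vanish when $\Sigma$ degenerates.

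If $s>D$, then $\Theta_*^\omega=\{(0,s-D,1)\}$. In case (S), however, $\Xi_*=\{(0,s,1)\}$, and Theorem 2(iii) shows that the MAP estimator converges to this other point.

#### 3.2.3 Identification of the Limit Set

We now show that the degenerate points of $\Xi_*$ are only those to which the expected log-likelihood itself leads. Either of the following conditions suffices.

**(B1)** The law $\nu$ of the visit times has finite support.

**(B2)** The latent space has a metrizable compactification to which every $\gamma_t$ extends continuously, with values in $\mathbb R^{N(t)}\cup\{\infty\}$. The open set $O$ on which the extension is finite does not depend on $t$, and $\int\sup_B|\gamma_t|^2\,\nu(dt)<\infty$ for every compact $B\subset O$.

Condition (B1) places no restriction on $\gamma$. It holds whenever dates are recorded in days over a bounded follow-up period. Condition (B2) allows continuous visit times, and is a version of (H4)–(H5) with joint limits.

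**Theorem 3 (Limit set and excess risk)** *Assume* (A), *$P|y|^2<\infty$, and* (B1) *or* (B2).

*(i) We have $K=K^*$ on $\Xi_*$. The set $\Xi_*$ consists exactly of the limits of sequences $\xi_j\in\Xi$ with $K(\xi_j)\to K^*$.*

*Consider in addition case* (I), *with $m\ge p-1$ and $\sigma_b>0$ for all $b\in\Xi_*$.*

*(ii) Almost surely, $K(\hat\theta_n)\to K^*$.*

*(iii) If* (B1) *holds and $P|y|^{4N_{\max}+4}<\infty$, then almost surely, for all large $n$,*
$$K(\hat\theta_n)-K^*\le\alpha_n+\Delta_n,\qquad \alpha_n=\inf_{\theta\in\Theta^\omega}\Big\{K(\theta)-K^*+\frac1n\log\frac{\max q_{\rm pr}}{q_{\rm pr}(\theta)}\Big\},$$
*where $\mathbb E\Delta_n^2\le C/n$. Here $\alpha_n\to0$, and $\alpha_n=O(1/n)$ if $\Theta^\omega_*\ne\varnothing$.*

The proof is in Appendix B. It also shows that $\sigma_b>0$ on $\Xi_*$ as soon as $y$ lies outside the closure of the range of $\gamma_t$ with positive probability. By part (i), the requirement $K(b)=K^*$ in Theorem 2(iv) is automatic in this setting.

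The conclusion of [4] is recovered, in almost sure form, whenever the boundary is not optimal.

**Corollary 1** *Consider case* (I), *with* (A) *and $m\ge p-1$. Suppose that one of the following holds:*

- *$K>K^*$ on $\overline\Xi\setminus\Xi$;*
- *the assumptions of Theorem 3(i) hold, and $\inf_{\Theta^\omega\setminus B}K>K^*$ for some compact $B\subset\Theta^\omega$.*

*Then $\Theta_*^\omega$ is non-empty, and the distance from $\hat\theta_n$ to $\Theta_*^\omega$ tends to zero almost surely, for every metric compatible with the topology of $\Theta^\omega$.*

*Proof* The map $\theta\mapsto Q_\theta$ is continuous, so $\overline\Xi$ induces the usual topology on $\Theta^\omega$. Either condition gives $\Xi_*\subset\Theta^\omega$, the second by Theorem 3(i). Hence $\Xi_*=\Theta_*^\omega$. By Theorem 2(ii), every subsequence of $(\hat\theta_n)$ has a further subsequence converging to a point of this set. □

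### 3.3 Optimality of the Assumptions

The threshold has a geometric meaning. Among covariances with one standard deviation of order $R$ and the others of order one, about $R^{p-1}$ directions can be distinguished. The prior gives each of them weight $R^{-m}$. When $m<p-1$, the choice of a direction can encode the sample at a cost lower than the gain in likelihood.

**Theorem 4 (Sharpness)** *Let $0<m<p-1$, and fix one visit schedule with $N\ge3$. There is a $C^\infty$ trajectory map, depending only on $z$, with the following property. For every $\theta_0\in\Theta^\omega$, the law $P=Q_{\theta_0}$ satisfies* (A) *and, for both likelihoods,*
$$\hat\sigma_n\to0\ \text{ almost surely},\qquad\text{whereas}\qquad\min_{b\in\Xi_*}\sigma_b>0.$$
*With $d=1$ and $N>r+p$, this example satisfies* (H1)–(H5).

So the conclusion of Theorem 2(i) holds for all trajectory maps and all laws satisfying (A) if and only if $m\ge p-1$.

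The next result shows that Theorem 3(i) needs some condition such as (B1) or (B2), however large $m$ is. For general visit times, $\Xi_*$ cannot be replaced in Theorem 2 by the set of limits of minimizing sequences.

**Proposition 1** *There are a model with $p=N=1$, a law $P$ satisfying* (A) *with $y$ Gaussian, and a number $\Sigma_0$ such that $\inf_{\Sigma>\Sigma_0}K>K^*$ and, for every $m>0$,*
$$\liminf_{n\to\infty}\mathbb P\big(\text{every MAP estimator has }\hat\Sigma_n>\Sigma_0\big)>0.$$

Both results are proved in Appendix C.

## 4 Application to Chemotherapy Monitoring

The *piecewise logistic model* of [4, Section 4.1] has $r=5$ and $p=6$. Its formulas define $\gamma$ only for admissible population variables, and we allow any Borel extension to the others. With equal numbers of visits, (H1) requires at least seven per patient, whereas the cohort studied in [4] has between 3 and 22.

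The *piecewise geodesic shape model* of [4, Section 4.2] has $p=3$, for two log-accelerations and a time shift. Its standard Gaussian sources are our variable $w$. As in the generic model, a shape is observed as a vector of coordinates with Gaussian noise.

**Theorem 5 (Consistency for scores and shapes)** *Suppose that the visit times are bounded, $P\log^+f_0<\infty$ and $P|y|^2<\infty$. Then Theorem 2 applies to the piecewise logistic model if $m\ge5$, and to the shape model if $m\ge2$. If the dates lie on a finite grid, Theorem 3(i) also applies.*

*Proof* Only (A) has to be checked. In both models, the trajectories are continuous in time and in the latent variables near a non-degenerate configuration. So there is a product $B$ of small balls in the latent space on which $\gamma_t$ is bounded, uniformly over the visit times. If $\Lambda_\xi(B)>0$, then $\log f_\xi\ge-C_\xi(1+|y|^2)$. This holds for every $\xi$ in case (I), and for $u$ in a ball in case (S). The remark following (A) gives $P|\log f_0|<\infty$, and then $K^*<\infty$. □

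In particular, every proper inverse Wishart prior is covered. No lower bound on the number of visits and no information on the curvature of the shape space is needed.

## 5 Discussion and Perspective

The prior was introduced in [4] to regularize small samples and to make the estimator exist. The results above show that it also determines whether consistency can be guaranteed without knowing the geometry of the trajectories.

Our statements concern global maximizers and do not assert identifiability. With few visits, $\Xi_*$ may be large. The density convergence and the rates are proved only for likelihood (I). Finally, for the two models of Section 4 with continuously distributed visit times, we have not determined whether $\Xi_*$ can contain points with $K<K^*$. This cannot happen when $K^*=0$.

## A Proof of the Consistency Theorem

The main step is Lemma 3, which bounds a supremum over the parameters by an integral. It rests on a comparison of nearby Gaussian laws (Lemma 1) and on a volume computation (Lemma 2), where the threshold appears.

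We use two standard facts. The first is the Donsker–Varadhan formula [6, Lemma 1.4.3]:
$$\mathrm{KL}(P\|Q)=\sup_{g\in C(\overline{\mathcal X})}\{Pg-\log Qe^g\},\qquad Q\in\mathcal M.\tag{2}$$
It shows that $K$ is lower semicontinuous on $\overline\Xi$. The second is the inverse Wishart integral [12]: for $a>p-1$ and $M\succ0$,
$$\int_{\Sigma\succ0}|\Sigma|^{-\frac{a+p+1}2}e^{-\frac12\operatorname{tr}(M\Sigma^{-1})}d\Sigma=2^{\frac{ap}2}|M|^{-\frac a2}\pi^{\frac{p(p-1)}4}\prod_{j=0}^{p-1}\Gamma\Big(\frac{a-j}2\Big).\tag{3}$$

### A.1 Lemmas

For $0<\eta\le1$, let
$$B_\eta(\Sigma,\sigma)=\{(\Sigma',\sigma'):\ \Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma,\ \ \sigma\le\sigma'\le(1+\eta)\sigma\}.$$

**Lemma 1** *Let $(\Sigma',\sigma')\in B_\eta(\Sigma,\sigma)$. The following hold with constants independent of the parameters and of $\eta$.*

*(a) $f_{(u,\Sigma,\sigma)}\le e^{C\eta}f_{(u,\Sigma',\sigma')}$ and $q_{\rm pr}(\Sigma,\sigma)\le Cq_{\rm pr}(\Sigma',\sigma')$.*

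*(b) $\|Q_{(u,\Sigma,\sigma)}-Q_{(u',\Sigma',\sigma')}\|_1\le C\eta$ if $u'=u$. In case* (I), *this holds whenever $|u'-u|\le\eta$.*

*(c) In case* (I), *$f_{(u,\Sigma,\sigma)}^2\le e^{C|h|^2}f_{(u+h,\Sigma,\sigma)}f_{(u-h,\Sigma,\sigma)}$ for all $h\in\mathbb R^r$.*

*Moreover, the infimum defining $K_0$ can be restricted to rational $(\Sigma,\sigma)$.*

*Proof* We have $\Sigma'^{-1}\preceq\Sigma^{-1}$ and $|\Sigma'|\le(1+\eta)^p|\Sigma|$. Hence $\mathcal N(0,\Sigma)\le(1+\eta)^{p/2}\mathcal N(0,\Sigma')$ as measures. Likewise $\phi_\sigma\le(1+\eta)^N\phi_{\sigma'}$. Integration gives the first inequality in (a), and the same comparisons give the second.

If two probability densities satisfy $f\le(1+a)f'$, then $\|f-f'\|_1\le2a$. Together with $\|\mathcal N(u,D)-\mathcal N(u',D)\|_1\le C|u-u'|$, this gives (b).

The density $\varphi_D$ of $\mathcal N(0,D)$ satisfies $\varphi_D(a)^2=e^{h^\top D^{-1}h}\varphi_D(a+h)\varphi_D(a-h)$. So (c) follows from the Cauchy–Schwarz inequality.

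Finally, $B_\eta(\Sigma,\sigma)$ has non-empty interior, and $K(u,\Sigma',\sigma')\le K(u,\Sigma,\sigma)+C\eta$ on it by (a). □

Define the measure $\tau(d\Sigma,d\sigma)=|\Sigma|^{-(p+1)/2}\,d\Sigma\;\sigma^{-1}d\sigma$.

**Lemma 2** *We have $\tau(B_\eta(\Sigma,\sigma))\ge c\,\eta^{1+p(p+1)/2}$, uniformly in $(\Sigma,\sigma)$. If $0<\lambda\le1$ and $\lambda m\ge p-1$, then*
$$\int_{\{\log|\Sigma|\le T\}}q_{\rm pr}^\lambda\,d\tau\le CT\qquad\text{for all }T\ge1.$$

*Proof* The measure $\tau$ is invariant under congruences of $\Sigma$ and dilations of $\sigma$. The first claim thus reduces to $(\Sigma,\sigma)=(I,1)$, where it follows by scaling.

For the second claim, the integral in $\sigma$ is finite. On the domain of integration, $1\le e^{1/2}|\Sigma|^{-1/(2T)}$. Apply (3) with $M=\lambda mV$ and $a=\lambda m+1/T$. The factor $\Gamma((a-p+1)/2)$ is $O(T)$, and all the other factors are bounded. □

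**Lemma 3** *Let $0<\lambda\le1$ with $\lambda m\ge p-1$, and let $g$ be bounded and Borel. Put $W_\xi=f_\xi e^g/f_0$ and $H_g(\xi)=PW_\xi^\lambda$. There is a constant $C$ such that, almost surely, for all large $n$ and all $\theta\in\Theta^\omega$ with $\log|\Sigma|\le n^2$,*
$$q_{\rm pr}(\Sigma,\sigma)^\lambda\int(1+|u|)\,\frac{\prod_{i\le n}W_\xi(x_i)^\lambda}{(H_g(\xi)+1/n)^n}\,\rho_\mu(du)\le n^C,\qquad\xi=(u,\Sigma,\sigma).\tag{4}$$

*Proof* The variable $Z_n(\xi)=H_g(\xi)^{-n}\prod_iW_\xi(x_i)^\lambda$ has expectation one. Take $\eta=n^{-2/\lambda}$. For $\xi$ and $\xi'$ as in Lemma 1(b), Jensen's inequality gives
$$|H_g(\xi)-H_g(\xi')|\le P|W_\xi-W_{\xi'}|^\lambda\le\big(Ce^{\|g\|_\infty}\eta\big)^\lambda\le1/n$$
for large $n$, uniformly in $\xi$.

Let $(\Sigma',\sigma')\in B_\eta(\Sigma,\sigma)$. Since $n\eta\le1$, Lemma 1(a) gives
$$q_{\rm pr}(\Sigma,\sigma)^\lambda\frac{\prod_iW_\xi(x_i)^\lambda}{(H_g(\xi)+1/n)^n}\le Cq_{\rm pr}(\Sigma',\sigma')^\lambda Z_n(u,\Sigma',\sigma').$$
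In case (I), by Lemma 1(c), the same bound holds with the last factor replaced by
$$Z_n(u+h,\Sigma',\sigma')+Z_n(u-h,\Sigma',\sigma'),\qquad|h|\le\eta.$$

Average over $(\Sigma',\sigma')\in B_\eta(\Sigma,\sigma)$ with respect to $\tau$. In case (I), also average uniformly over $|h|\le\eta$. By Lemma 2, the normalizing factors are polynomial in $n$. Hence the left side of (4) is at most $n^CY_n$, where
$$Y_n=\int_{\{\log|\Sigma'|\le n^2+p\}}\int_{\mathbb R^r}\psi(u)\,q_{\rm pr}(\Sigma',\sigma')^\lambda Z_n(u,\Sigma',\sigma')\,du\,\tau(d\Sigma',d\sigma').$$
Here $\psi(u)=(1+|u|)\sup_{|\mu|\le\omega}\varphi_D(u-\mu)$ in case (S), and $\psi$ is the indicator of $\{|u|\le\omega+1\}$ in case (I). Both functions are integrable.

The variable $Y_n$ does not depend on $\theta$, and $\mathbb EY_n\le Cn^2$ by Lemma 2. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Y_n\le n^4$ for all large $n$. □

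Set $L_n(\theta)=q_{\rm pr}(\Sigma,\sigma)\,\ell_n(\theta)/\prod_if_0(x_i)$. Its maximizers are the MAP estimators.

**Lemma 4** *Under* (A), *almost surely,*
$$\liminf_{n\to\infty}\frac1n\log\max L_n\ge-K^*,$$
*and for all large $n$ every MAP estimator satisfies $\log|\hat\Sigma_n|\le n^2$.*

*Proof* Let $\epsilon>0$. In case (I), apply the law of large numbers at a point where $K<K^*+\epsilon$.

In case (S), $K^*=\operatorname{ess\,inf}K_0$. By the last part of Lemma 1, there is a rational pair $(\Sigma,\sigma)$ for which $B=\{u:K(u,\Sigma,\sigma)<K^*+\epsilon\}$ has positive measure. Jensen's inequality gives
$$\log L_n(0,\Sigma,\sigma)\ge\log\big(q_{\rm pr}(\Sigma,\sigma)\rho_0(B)\big)+\sum_i\int\log\frac{f_\xi}{f_0}(x_i)\,\rho_0(du\mid B).$$
The summands are integrable, because $P|\log(f_\xi/f_0)|\le K(\xi)+2$. Their mean is at least $-K^*-\epsilon$. The law of large numbers proves the first claim.

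By (1), maximizing in $\sigma$ gives $q_2(\sigma)\ell_n(\theta)\le e^{Cn\log n}$. By (A), eventually $\prod_if_0(x_i)\ge e^{-Cn}$. So for large $n$,
$$e^{-(K^*+1)n}\le L_n(\hat\theta_n)\le|\hat\Sigma_n|^{-m/2}e^{Cn\log n},$$
which proves the second claim. □

The next lemma combines Lemma 3 with a covering by half-spaces, in the manner of [14, 17].

**Lemma 5** *Let $m\ge p-1$, let $F\subset\overline\Xi$ be closed, and let $\kappa<\min_FK$. Almost surely, for all large $n$ and all $\theta\in\Theta^\omega$ with $\log|\Sigma|\le n^2$,*
$$q_{\rm pr}(\Sigma,\sigma)\int_{\{\xi\in F\}}(1+|u|)\prod_i\frac{f_\xi}{f_0}(x_i)\,\rho_\mu(du)\le e^{-\kappa n}.$$

*Proof* Choose $\kappa<\kappa'<\min_FK$. For each $b\in F$, formula (2) gives, after adding a constant, a continuous $g$ with $Q_be^g<1$ and $Pg>\kappa'$. Finitely many of the open sets $\{b':Q_{b'}e^g<1\}$ cover $F$.

Apply Lemma 3 with $\lambda=1$ to each of the corresponding functions $g$. On the associated open set, $H_g(\xi)\le Q_\xi e^g<1$. Its contribution to the integral is therefore at most
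$$n^C(1+1/n)^n\exp\Big(-\sum_ig(x_i)\Big).$$
By the law of large numbers, this is eventually at most $n^Ce^{1-\kappa'n}$. Summing over the finite cover proves the lemma. □

### A.2 Proof of Theorem 2

Since $K$ is lower semicontinuous, $\Xi_*$ is compact and contains every limit point of a minimizing sequence. In particular, it is non-empty.

*Parts (i) and (ii).* The set $F=\{b\in\overline\Xi:\delta(b,\Xi_*)\ge\epsilon\}$ is compact, and we may assume it is non-empty. Then $\min_FK>K^*$. Choose $\kappa$ between these two numbers. By Lemmas 4 and 5, the integral in (i) is eventually at most
$$e^{-\kappa n}/\max L_n\le e^{-(\kappa-K^*-o(1))n}.$$
Taking $\epsilon$ rational proves (i) on a single event of probability one. Part (ii) follows because $\Pi_n$ is then a point mass.

*Part (iii).* The first assertion follows from (i), since $(\Sigma,\sigma)=(\hat\Sigma_n,\hat\sigma_n)$ under $\Pi_n$. For the second, put $\bar u_n=\int u\,d\Pi_n$. By convexity and (i),
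$$\operatorname{dist}(\bar u_n,\operatorname{conv}U_*)\le\int\operatorname{dist}(u,U_*)\,d\Pi_n\to0.$$
Differentiation under the integral gives $\nabla_\mu\log\ell_n(\hat\theta_n)=D^{-1}(\bar u_n-\hat\mu_n)$. The first-order condition thus says that $\hat\mu_n$ is the projection of $\bar u_n$ onto $\{|\mu|\le\omega\}$, for the inner product defined by $D^{-1}$. This projection is Lipschitz and fixes $\operatorname{conv}U_*$, which proves the assertion.

*Part (iv).* Choose $\lambda\in[1/2,1)$ with $\lambda m\ge p-1$. For each $g$, Lemmas 3 and 4 give, eventually,
$$L_n(\hat\theta_n)^\lambda e^{\lambda\sum_ig(x_i)}\le n^C\big(H_g(\hat\theta_n)+1/n\big)^n.\tag{5}$$
Hence
$$\liminf_nH_g(\hat\theta_n)\ge e^{\lambda(Pg-K^*)}.\tag{6}$$
Almost surely, (6) holds on a countable dense subset of $C(\overline{\mathcal X})$. It then holds for all continuous $g$, since a uniform change of size $a$ changes each side by a factor of at most $e^{\lambda a}$.

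Suppose that $\hat\theta_n\to b$ along a subsequence, with $K(b)=K^*$. Given $\epsilon>0$, use (2) to choose $g$ with $Q_be^g=1$ and $Pg>K^*-\epsilon$. The convex function $\chi(a)=\lambda a+1-\lambda-a^\lambda$ is non-negative and vanishes only at $1$. Along the subsequence, $PW_{\hat\theta_n}\le Q_{\hat\theta_n}e^g\to1$. So (6) gives
$$\limsup P\chi(W_{\hat\theta_n})\le1-e^{-\lambda\epsilon}\le\epsilon.$$

Put $W_b=f_be^g/f_0$, so that $PW_b\le1$. Since $K(b)=P\log(f_0/f_b)$, Jensen's inequality gives $PW_b^\lambda\ge e^{-\lambda\epsilon}$. Thus $P\chi(W_b)\le\epsilon$ as well. As $f_{\hat\theta_n}/f_b=W_{\hat\theta_n}/W_b$, Markov's inequality gives, for every $a>0$,
$$\limsup P\big(|\log f_{\hat\theta_n}-\log f_b|>2a\big)\le\frac{2\epsilon}{\min\{\chi(e^a),\chi(e^{-a})\}}.$$
Letting $\epsilon\to0$ proves the convergence in measure.

If $P=Q_{\theta_0}$, then $L_n(\hat\theta_n)\ge q_{\rm pr}(\theta_0)$. Inequality (5) with $g=0$ gives $1-H_0(\hat\theta_n)\le C\log n/n$. For $a,a'\ge0$, the weighted arithmetic–geometric mean inequality gives $(2\lambda-1)a+2(1-\lambda)\sqrt{aa'}\ge a^\lambda a'^{1-\lambda}$, that is,
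$$\lambda a+(1-\lambda)a'-a^\lambda a'^{1-\lambda}\ge(1-\lambda)(\sqrt a-\sqrt{a'})^2.$$
Integrating with $a=f_{\hat\theta_n}$ and $a'=f_0$ gives the Hellinger bound. □

## B Proof of Theorem 3

The idea is that the noise level is a free parameter. Raising it slightly smooths out any oscillation of the fitted density without leaving the model.

### B.1 Approximation of Degenerate Parameters

**Lemma 6** *Under the assumptions of Theorem 3(i), let $\xi_j=(u_j,\Sigma_j,\sigma_j)\in\Xi$ converge to $b$, with $K(b)<\infty$. Then $\sigma_b<\infty$. If $\sigma_b>0$, then $K(\xi_j)\to K(b)$. If $\sigma_b=0$, there are $\xi_j'\in\Xi$ with $\xi_j'\to b$ and $K(\xi_j')\to K(b)$.*

*Proof* If $\sigma_b=\infty$, then $f_{\xi_j}\to0$ uniformly and $Q_b(\mathcal X)=0$. This contradicts $K(b)<\infty$.

*Step 1: a limit for the noiseless laws.* Along a subsequence, $G_{\xi_j,t}$ converges vaguely to a sub-probability kernel $G_t$, for $\nu$-almost every $t$. Under (B1), this follows from vague compactness. Under (B2), extract a weak limit $\Lambda$ of $\Lambda_{\xi_j}$ on the compactification, and let $G_t$ be the image of $\Lambda|_O$ under $\gamma_t$.

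If $s_j\to s\in[0,\infty)$, testing against continuous compactly supported functions shows that
$$Q_{(u_j,\Sigma_j,s_j)}\to\nu(dt)\,(G_t*\phi_s)(dy)\quad\text{vaguely on }\mathcal X,\tag{7}$$
where $G_t*\phi_0=G_t$. Taking $s_j=\sigma_j$ identifies the restriction of $Q_b$ to $\mathcal X$. Since $P\ll Q_b$, we have $G_t\neq0$ for almost every $t$.

It follows that there are $c>0$ and $a\in L^2(\nu)$ such that, for all large $j$ and almost every $t$,
$$G_{\xi_j,t}\{|y|\le a(t)\}\ge c.\tag{8}$$
Under (B1), take for $a$ a large constant. Under (B2), take an open set $O'$ with closure in $O$ and $\Lambda(O')>0$, and put $a(t)=\sup_{O'}|\gamma_t|$.

*Step 2: positive noise.* For $s>0$, put $g_s(t,y)=(G_t*\phi_s)(y)$. If $s_j\to s$, then $f_{(u_j,\Sigma_j,s_j)}\to g_s$ pointwise. By (8), the absolute values of their logarithms are at most $C(1+|y|^2+a(t)^2)$. Dominated convergence gives
$$K(u_j,\Sigma_j,s_j)\to J(s):=P\log(f_0/g_s).\tag{9}$$
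If $\sigma_b>0$, this shows that $K(\xi_j)\to K(b)$ along the subsequence. The argument applies to every subsequence, so the whole sequence converges.

*Step 3: vanishing noise.* Suppose that $\sigma_b=0$, so that $G=\nu(dt)G_t(dy)$ is the restriction of $Q_b$ to $\mathcal X$. We claim that
$$\limsup_{s\to0}J(s)\le K(b).\tag{10}$$
For almost every $t$, we have $G_t\ge f_b(t,y)\,dy$. The Lebesgue differentiation theorem then gives $\liminf_{s\to0}g_s\ge f_b$, $P$-almost surely. By Fatou's lemma, it suffices to show that $(\log^-g_s)_{s\le1}$ is uniformly integrable under $P$.

We use a covering argument familiar from kernel regression [5]. Partition $\mathbb R^N$ into cubes $B$ of side $s$. For $y\in B$, we have $g_s(t,y)\ge cs^{-N}G_t(B)$. Therefore
$$\int\frac{e^{-|y|}}{g_s(t,y)}\,G_t(dy)\le C\sum_Bs^N\sup_{y\in B}e^{-|y|}\le C,$$
uniformly in $t$ and in $s\le1$. Thus $X_s=\log^+(e^{-|y|}/g_s)$ satisfies $\int e^{X_s}dG\le C$.

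Let $\varrho=dP/dG$. Since $K(b)<\infty$, the function $\varrho\log^+\varrho$ is $G$-integrable. Young's inequality $\varrho X_s/2\le\varrho\log^+\varrho+e^{X_s/2}$ gives
$$\int_{\{X_s>M\}}X_s\,dP\le2\int_{\{X_s>M\}}\varrho\log^+\varrho\,dG+Ce^{-M/2}.$$
As $G(X_s>M)\le Ce^{-M}$, the right side tends to zero as $M\to\infty$, uniformly in $s$. Finally, $\log^-g_s\le X_s+|y|$. This proves (10).

By (9), (10) and a diagonal choice, there are $s_j\to0$ such that $\xi_j'=(u_j,\Sigma_j,s_j)\in\Xi$ satisfies $\limsup K(\xi_j')\le K(b)$. By (7), $\xi_j'\to b$. Lower semicontinuity gives $K(\xi_j')\to K(b)$. □

If $\sigma_b=0$, then $P\ll G$, and $G_t$ is carried by the closure of the range of $\gamma_t$. This proves the remark following Theorem 3.

### B.2 Proof of the Theorem

*Parts (i) and (ii).* By Lemma 6, each $b\in\Xi_*$ is the limit of a sequence in $\Xi$ along which $K\to K(b)$. Hence $K(b)\ge K^*$, so equality holds and the sequence is minimizing. Conversely, limits of minimizing sequences belong to $\Xi_*$ by lower semicontinuity. Part (ii) follows from Theorem 2(ii) and Lemma 6, applied to convergent subsequences of $(\hat\theta_n)$.

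*Part (iii).* There are a neighbourhood $\mathcal U$ of $\Xi_*$ and a constant $c>0$ such that, for all $\theta\in\mathcal U\cap\Xi$ and all $t$ in the support of $\nu$,
$$c\le\sigma\le1/c,\qquad G_{\theta,t}\{|y|\le1/c\}\ge c.$$
Otherwise, some sequence converging to a point $b\in\Xi_*$ would contradict either $0<\sigma_b<\infty$ or (8).

Fix such $\theta$ and $t$. Write $f=f_\theta(t,\cdot)$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. Then $|\log f|\le C\langle y\rangle^2$. The probability measure $G^y(da)=\phi_\sigma(y-a)G_{\theta,t}(da)/f(y)$ satisfies
$$\int e^{|y-a|^2/(2\sigma^2)}G^y(da)=(2\pi\sigma^2)^{-N/2}/f(y)\le e^{C\langle y\rangle^2}.$$
By Markov's inequality and integration of the tail, $\int|y-a|^jG^y(da)\le C_j\langle y\rangle^j$.

For a multi-index $\beta$, the ratio $\partial^\beta f/f$ is the $G^y$-mean of a polynomial of degree $|\beta|$ in $y-a$, with bounded coefficients. Hence $|\partial^\beta f|/f\le C_\beta\langle y\rangle^{|\beta|}$, and so $|\partial^\beta\log f|\le C_\beta\langle y\rangle^{|\beta|+2}$. The functions $\langle y\rangle^{-2N-2}\log f$ therefore lie in a fixed ball of the Sobolev space $H^N(\mathbb R^N)$.

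In this Hilbert space, evaluation at $y$ is represented by a vector $e_y$ of constant norm. Put $T_i=\langle y_i\rangle^{2N+2}e_{y_i}$ if $t_i=t$, and $T_i=0$ otherwise. These vectors are independent and identically distributed, with a finite second moment. So $\mathbb E\|n^{-1}\sum_i(T_i-\mathbb ET_i)\|^2\le C/n$. Summing over the finitely many $t$ gives
$$\sup_{\theta\in\mathcal U\cap\Xi}\Big|\frac1n\sum_i\log f_\theta(x_i)-P\log f_\theta\Big|\le\Delta_n',\qquad\mathbb E\Delta_n'^2\le C/n.$$

The claims on $\alpha_n$ follow by inserting a fixed $\theta$ in its definition. Choose $\theta_n$ attaining $\alpha_n$ to within $1/n$. Then $K(\theta_n)\to K^*$, so eventually $\theta_n\in\mathcal U$. Almost surely, the same is true of $\hat\theta_n$. Comparing the posterior densities at these two points gives
$$K(\hat\theta_n)-K^*\le\alpha_n+1/n+2\Delta_n'.$$
Take $\Delta_n=1/n+2\Delta_n'$. □

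## C Proofs of the Optimality Results

### C.1 Proof of Theorem 4

As in the inconsistency examples of [8], we offer the estimator many candidates. Here they are stored along thin radial tubes of the latent space. Note that $p\ge2$, and put $\beta=N/2-1>0$.

*The trajectory map.* Let $\mathcal A_n$ be the set of multisets $\mathbf a=\{a_1,\dots,a_n\}$ drawn from the grid
$$n^{-1/2}\mathbb Z^N\cap[-1-\log n,\,1+\log n]^N.$$
This grid has $J_n=n^{N/2+o(1)}$ points. Hence
$$\log|\mathcal A_n|\le n\log\frac{e(J_n+n)}n=(\beta+o(1))\,n\log n.$$

Set $R_0=8$ and $R_n=\max\{3R_{n-1},\,C_p|\mathcal A_n|^{1/(p-1)}\}$. For $C_p$ large enough, the ball of radius $R_n/4$ in $\mathbb R^{p-1}$ contains points $(h_{\mathbf a})_{\mathbf a\in\mathcal A_n}$ at mutual distances at least $5$. Also,
$$\log R_n\le\Big(\frac\beta{p-1}+o(1)\Big)n\log n.\tag{11}$$

Use orthonormal coordinates $z=(z_0,z')\in\mathbb R\times\mathbb R^{p-1}$ whose first axis has direction $(1,\dots,1)$. Let $\zeta$ be a smooth function with values in $[0,1]$, compactly supported in $(0,1)\times\{|z'|<2\}$, and equal to $1$ on $[1/4,3/4]\times\{|z'|\le1\}$. Define
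$$\gamma(z)=\sum_{n\ge1}\sum_{\mathbf a\in\mathcal A_n}\sum_{j=1}^na_j\,\zeta\Big(n\Big(\frac{z_0}{R_n}-1\Big)-j+1,\ \ z'-\frac{z_0}{R_n}h_{\mathbf a}\Big).$$
The supports of the terms are disjoint and form a locally finite family. So $\gamma$ is smooth and $|\gamma(z)|\le C|z|$. It vanishes outside the cone $\{|z'|\le z_0/2\}$. As it does not depend on $u$, the two likelihoods coincide.

*The hypotheses.* Since $\gamma$ vanishes on a half-space,
$$f_\xi\ge\tfrac12\phi_\sigma\quad\text{for every }\xi.\tag{12}$$
The density $f_0=f_{\theta_0}$ is continuous and bounded, and has Gaussian tails. This gives (H3) and, with (12), gives (A) with $K^*=0$.

Every line parallel to one of the original coordinate axes meets the cone in a compact set. So $\gamma$ tends to zero along each such line, while it is constant in $u$. Thus all the variables satisfy (H5), and (H4) is vacuous. Hypothesis (H2) is clear, and (H1) holds when $d=1$ and $N>r+p$.

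If $\sigma_b=0$, then (12) shows that $Q_b$ has an atom at $y=0$. So $Q_b\ne P$ and $b\notin\Xi_*$. By compactness, $\min_{\Xi_*}\sigma_b>0$.

*The estimator.* Almost surely, $\max_{i\le n}|y_i|\le\log n$ for all large $n$. Let $\mathbf a\in\mathcal A_n$ be obtained by rounding the sample to the grid. Let $\Sigma_{\mathbf a}$ be the covariance of
$$(z_0,z')=(R_nX,\ Xh_{\mathbf a}+X'),\qquad(X,X')\sim\mathcal N(0,I_p).$$
Then $|\Sigma_{\mathbf a}|=R_n^2$ and $\|\Sigma_{\mathbf a}^{-1}\|\le4$, so $q_1(\Sigma_{\mathbf a})\ge cR_n^{-m}$. Under this law, $\gamma(z)=a_j$ with probability at least $c/n$, for each $j$.

Take $\theta=(0,\Sigma_{\mathbf a},n^{-1/2})$. Then $f_\theta(x_i)\ge cn^{-1}n^{N/2}=cn^\beta$ for all $i\le n$, and $q_2(n^{-1/2})\ge e^{-Cn}$. By (11),
$$\log\max(q_{\rm pr}\ell_n)\ge\Big(\beta\Big(1-\frac m{p-1}\Big)-o(1)\Big)n\log n.$$
On the other hand, (1) gives $\max(q_{\rm pr}\ell_n)\le C\hat\sigma_n^{-nN}$. Since $m<p-1$, we obtain $\hat\sigma_n\le n^{-c}$ for all large $n$. □

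### C.2 Proof of Proposition 1

Let $t$ be uniform on $(0,1)$, let $y\sim\mathcal N(0,1)$ be independent of $t$, and set
$$\gamma_t(z)=\begin{cases}\max(1,z^2)&\text{if }|z|\le e^{8/t},\\0&\text{otherwise.}\end{cases}$$
The two likelihoods coincide, and we work in case (I). Taking $\sigma^2=2$ and $\Sigma\to0$ gives $K^*\le\frac12\log2$. So (A) holds.

*Large variances fit badly in expectation.* If $\sigma\ge e^{3/2}$, then $K\ge\log\sigma-\frac12\ge1$. Suppose that $\sigma\le e^{3/2}$ and $\Sigma=R^2$, with $R$ large. For $t\le4/\log R$, we have $\gamma_t(z)\ge R$ whenever $\sqrt R\le|z|\le R^2$. Given such a $t$, the model assigns probability at most $CR^{-1/2}$ to $\{|y|\le1\}$, whereas $P$ assigns at least $2/3$. The conditional divergence is therefore at least $\frac13\log R-C$. Integrating over $t$ gives $K\ge\frac43-o(1)$. So $K\ge1$ whenever $\Sigma>\Sigma_0$, for a suitable $\Sigma_0$.

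*Bounded variances do not fit exactly.* Let $F=\{b\in\overline\Xi:\Sigma_b\le\Sigma_0\}$. For $\Sigma\le\Sigma_0+1$, the law $G_{\xi,t}$ is carried by $[0,\infty)$ and has an atom of mass at least $c$ at $1$. Hence
$$Q_\xi(\tanh y)\ge c\,\mathbb E\tanh(1+\sigma\varepsilon),$$
which is bounded away from zero when $\sigma$ is bounded. If $Q_{\xi_j}\to P$, then $\sigma_j$ is bounded and $Q_{\xi_j}(\tanh y)\to0$. So no $b\in F$ has $Q_b=P$, and we can choose $0<\kappa<\min_FK$. By Lemma 5, almost surely,
$$\sup_{\Sigma\le\Sigma_0}L_n\le e^{-\kappa n}\quad\text{for all large }n.$$

*The sample can miss the bad times.* Put $\epsilon=\kappa/(2m)$, $R=e^{\epsilon n}$ and $\theta=(0,R^2,1)$. The event $\{\min_{i\le n}t_i\ge16/(\epsilon n)\}$ has probability tending to $e^{-16/\epsilon}>0$. On this event, $e^{8/t_i}\le\sqrt R$, so $f_\theta(x_i)\ge(1-R^{-1/2})f_0(x_i)$ for all $i\le n$. Thus
$$L_n(\theta)\ge cR^{-m}=ce^{-\kappa n/2},$$
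which exceeds $e^{-\kappa n}$ for large $n$. □
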